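\documentclass[twocolumn,prl,10pt]{revtex4-2}

\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{Antiscreening and Reflection Positivity\\ for Gauge Fields in Neural Network Field Theory}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We bound the rate at which a gauge charge can weaken at short distances in $d\ge3$ dimensions. We assume that Wilson loops are reflection positive and that the static potential $V$ is isotropic, nondecreasing and concave. The bound involves the coupling $\alpha(r)=r^2V'(r)$ and the error $\eps(r)$ with which a counterterm-free ratio of long Wilson loops follows $V$. Between any two scales, the charge $r^{d-2}V'(r)$ grows by at most a factor $C\exp[C\int(\alpha+\sqrt\eps)\,d\log r]$. Suppose that $V$ is not constant. For $d\ge5$, $\alpha$ and $\eps$ cannot both vanish as $r\to0$. For $d=4$, if both vanish then $V'(r)=r^{-2+o(1)}$, and if $\eps=O(\alpha)$ then $\alpha(r)\ge c/\log^2(1/r)$. The last rate is optimal under these hypotheses. We also show that in $d=4$ every limit of the normalized force with $\alpha,\eps\to0$ is a positive superposition of Yukawa forces. The results constrain the continuum limit of any gauge network, Abelian or not, but do not establish that such a limit exists.
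\end{abstract}

\maketitle

\textbf{Introduction.}---A neural network field theory (NN-FT) specifies a Euclidean field theory by an architecture and a density on its parameters \cite{HMS,Halverson}. Ferko, Hackett and Halverson \cite{FHH} realized Maxwell theory in this way, computed its Wilson loops, and proposed Yang--Mills theory as the next target. Such a network can be rotation invariant at every cutoff, but it describes a quantum theory only if reflection positivity (RP) holds in the limit. It is therefore useful to know which short-distance behaviors RP allows.

For a scalar field, the K\"all\'en--Lehmann representation gives the answer: the propagator is at least as singular as a free one. This fact underlies the obstructions to finite networks in \cite{Harvey,FM}. The gluon propagator has no positive representation of this kind \cite{OZ}, and its gauge-invariant substitute is the static potential $V(r)$. In an Abelian Gaussian theory, $V$ inherits the representation, so the charge $r^{d-2}V'(r)$ can only decrease with distance. In Yang--Mills theory the charge increases \cite{GW,Politzer}. Thus RP permits some antiscreening, and the question is how much.

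The classical constraints say that $V$ is nondecreasing and concave \cite{Seiler,Bachas}. They allow the charge to grow like $r^{d-2}$, and they allow $V$ to be regular at the origin in every dimension. In this Letter we combine RP with rotation invariance to show that the rate of antiscreening is bounded by the strength of the interaction. With weak coupling defined through Wilson loops as below, and $V$ not constant, we find:
\begin{enumerate}[label=(\arabic*)]
\item Asymptotic freedom is impossible for $d\ge5$.
\item For $d=4$, it forces the inverse-square law up to factors $r^{o(1)}$.
\item For $d=4$, the K\"all\'en--Lehmann representation of the force is restored in every weak-coupling limit.
\end{enumerate}
No action, gauge group or perturbative expansion enters the proofs. The Wilson loops may carry infinite perimeter and corner renormalizations.

The closest earlier works are the following. Pobylitsa \cite{Pobylitsa} derived RP inequalities for polygonal loops and identified those that survive renormalization; ours belong to that class. Nussinov \cite{Nussinov} used long loops, neglecting their ends, to argue that $e^{-TV}$ has a positive Fourier transform, which is a different positivity property. L\"uscher and Weisz \cite{LW} used rotation invariance to expand the correlator of Polyakov loops, which have no ends, in Bessel functions. Testing positivity on the Laplacian of an operator, as we will do, is the usual route to the scalar unitarity bound of conformal field theory \cite{Mack}. Our new ingredients are a choice of loop length that balances the effect of the ends against the nonlinearity of $e^{-TV}$, and an induction on the dimension that sums the errors over scales.

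\medskip
\textbf{Wilson loops of a gauge network.}---A gauge network is a family of connections $A_\theta$ with a density $P(\theta)$. Its Wilson loops are the averages $\bE_\theta[\mathrm{tr}\,\mathcal P\exp(i\oint A_\theta)]$, with normalized trace. We need only one family of loops.

Let $d\ge3$, write points as $(y,z)\in\bR^{d-1}\times\bR$, and let $\Theta$ reverse the sign of $y_1$. For $y$ with positive coordinates and $T>0$, define a \emph{staple} $S_T(y)$ as follows. It goes from $(0,0)$ to $(y,0)$ by one step along each of the axes $1,\dots,d-1$, in that order. It continues straight to $(y,T)$, and then retraces the steps at height $T$ to end at $(0,T)$.

Let $W_T(y,y')$ be the Wilson loop of $S_T(y')$ followed by the reverse of $\Theta S_T(y)$. The two long sides of this loop are at distance
\begin{equation}
\rho(y,y')=|y'-\Theta y| .
\end{equation}
The loop crosses the mirror $y_1=0$ perpendicularly. Its perimeter and its number of corners are therefore sums of contributions from the two staples, and the corresponding counterterms cancel in
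\begin{equation}\label{eq:chi}
\chi_T(y,y')=\frac{W_T(y,y')}{\sqrt{W_T(y,y)\,W_T(y',y')}} .
\end{equation}
This is a ratio of Creutz type \cite{Creutz}. We have in mind its limit as the width and the cutoff of the network tend to infinity. Our hypotheses concern only $\chi$ and the potential:
\begin{enumerate}[label=(\roman*)]
\item\label{rp} For every $T$, the kernel $\chi_T(y,y')$ is positive semidefinite with unit diagonal. It is continuous in $(T,y,y')$.
\item\label{iso} The potential is a finite, nondecreasing, concave function $V(\rho)$ of the distance $\rho>0$.
\end{enumerate}
The positivity in \ref{rp} is RP for open Wilson lines, which holds in Wilson's lattice theory \cite{OS} and passes to limits. In \ref{iso}, dependence on the distance alone expresses rotation invariance, and monotonicity and concavity are the properties proved on the lattice in \cite{Bachas}.

Let $F$ be the right derivative of $V$. It is nonnegative and nonincreasing. The dimensionless coupling is
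\begin{equation}
\alpha(r)=r^2F(r),
\end{equation}
as in \cite{Sommer}. If $W_T$ were proportional to $e^{-TV(\rho)}$, the ratio \eqref{eq:chi} would be $e^{-TU}$, where
\begin{equation}
U(y,y')=V(\rho(y,y'))-\tfrac12V(2y_1)-\tfrac12V(2y_1') .
\end{equation}
Let $Q\subset\bR^{d-1}$ be the closed ball of radius $\frac12$ about $\mathbf 1=(1,\dots,1)$. We define the \emph{end correction} at scale $r$ by
\begin{equation}\label{eq:eps}
\eps(r)=\sup_{T\ge r}\ \sup_{y,y'\in rQ}\bigl|\chi_T(y,y')-e^{-TU(y,y')}\bigr| .
\end{equation}
For $y,y'\in rQ$ we have $r\le y_1+y_1'\le\rho(y,y')\le3r$, so \ref{iso} gives
\begin{equation}\label{eq:Ubound}
0\le U(y,y')\le V(3r)-V(r)\le2rF(r).
\end{equation}
In particular $\eps\le2$. After rescaling $T,y,y'$ by $r$, the function $\eps$ is a supremum of continuous functions, and hence is measurable.

We call a theory \emph{weakly coupled} at scale $r$ if $\alpha(r)$ and $\eps(r)$ are small, and \emph{asymptotically free} if both tend to zero with $r$. In Maxwell theory $\eps\le K\alpha$ for a constant $K$, as shown in Appendix~\ref{app:gauss}. Perturbation theory suggests the same bound for Yang--Mills theory at short distances, although we do not prove this.

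The end correction is controlled by familiar quantities. Suppose that there is a transfer matrix in the $z$ direction with ground-state energy $V(\rho)$, and that the ground state carries at least a fraction $p\ge\frac12$ of each $W_r(y,y')$ with $y,y'\in rQ$. For $T\ge r$, the kernel $\chi_T$ then differs from $\chi_re^{-(T-r)U}$ by a factor in $[p,1/p]$. Therefore
\begin{equation}
\eps(r)\le2(1-p)+2\sup_{rQ\times rQ}|\chi_r-1|+2\alpha(r).
\end{equation}

\medskip
\textbf{The bound.}---Put
\begin{equation}
\gamma(r)=\min\bigl\{1,\ \alpha(r)+\sqrt{\eps(r)}\bigr\}.
\end{equation}
Our main inequality needs no smallness assumption.

\begin{theorem}\label{thm:main}
For each $d\ge3$ there is a constant $C\ge1$, depending only on $d$, such that every pair $(\chi,V)$ obeying \ref{rp} and \ref{iso} satisfies
\begin{equation}\label{eq:main}
\boxed{\;R^{d-2}F(R)\le C\,r^{d-2}F(r)\,e^{\,C\int_r^R\gamma(\rho)\,d\rho/\rho}\;}
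\end{equation}
for all $0<r<R$.
\end{theorem}

Taking $T\to\infty$ in \ref{rp} would lose the information we need. We instead choose $T$ just large enough for the term linear in $TU$ to dominate the ends. This shows that $-V$ is itself approximately reflection positive.

\begin{lemma}\label{lem:linear}
Assume \ref{rp} and \ref{iso}. For points $y^{(i)}\in rQ$ and real numbers $c_i$ with $\sum_ic_i=0$,
\begin{equation}\label{eq:linear}
\sum_{i,j}c_ic_jV\bigl(\rho(y^{(i)},y^{(j)})\bigr)\le3\gamma(r)\,rF(r)\,\|c\|_1^2 ,
\end{equation}
where $\|c\|_1=\sum_i|c_i|$.
\end{lemma}

\begin{proof}
Since $\sum_ic_i=0$, the left side equals $\sum c_ic_jU_{ij}$, where $U_{ij}=U(y^{(i)},y^{(j)})$. If $\gamma(r)=1$ or $F(r)=0$, the claim follows from \eqref{eq:Ubound}. Otherwise, suppressing the argument $r$, choose
\begin{equation}
T=\frac{\gamma}{rF}=\frac{\gamma}{\alpha}\,r\ \ge\ r .
\end{equation}
Then $0\le TU\le2\gamma$. Since $|e^{-x}-1+x|\le x^2/2$ for $x\ge0$,
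\begin{equation}
|\chi_T-1+TU|\le\eps+2\gamma^2\le3\gamma^2
\end{equation}
on $rQ\times rQ$. Sum against $c_ic_j$. The constant drops out, and the sum of $\chi_T$ is nonnegative by \ref{rp}. Hence $T\sum c_ic_jU_{ij}\le3\gamma^2\|c\|_1^2$, which is \eqref{eq:linear}.
\end{proof}

We apply the lemma with weights given by the Laplacian of a bump function in $k$ of the $d-1$ transverse dimensions. The result is a third-order differential inequality for the $k$-dimensional charge $r^{k-1}F(r)$. That inequality alone still allows this charge to grow like $r^2$. The bound in $k-1$ dimensions excludes such growth, and the case $k=1$ is concavity. Appendix~\ref{app:main} carries out this induction and proves Theorem~\ref{thm:main}.

\medskip
\textbf{Short-distance laws.}---Reading \eqref{eq:main} with $R$ fixed and $r\to0$ gives lower bounds on the force.

\begin{theorem}\label{thm:short}
Assume \ref{rp} and \ref{iso}, with $V$ not constant. All limits below are as $r\to0$.
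\begin{enumerate}[label=(\alph*)]
\item Let $d\ge5$. There is $c_d>0$, depending only on $d$, such that $\limsup\eps\ge c_d$ or $\liminf\alpha\ge c_d$.
\item Let $d=4$. Then $\int_0^1(\alpha+\sqrt\eps)\,dr/r=\infty$. If $\eps\to0$ then $\alpha(r)\ge r^{o(1)}$. If in addition $\alpha$ stays bounded, then $F(r)=r^{-2+o(1)}$.
\item Let $d=4$ and $\eps=O(\alpha)$. Then for some $c>0$ and all small $r$,
\begin{equation}\label{eq:log}
\alpha(r)\ge\frac{c}{\log^2(1/r)} .
\end{equation}
\item Let $d=3$ and $\int_0^1\sqrt\eps\,dr/r<\infty$. Then $F(r)\ge c/r$ for some $c>0$ and all small $r$. In particular $V(r)\to-\infty$ at least logarithmically.
\end{enumerate}
\end{theorem}

\begin{proof}
Since $V$ is concave and not constant, we can fix $R$ with $\alpha>0$ on $(0,R]$. For $r\le\rho\le R$ set
\begin{align}
\Phi(\rho)&=\Bigl(\frac r\rho\Bigr)^{d-4}\exp\Bigl(C\int_r^\rho\sqrt{\eps(t)}\,\frac{dt}t\Bigr),\notag\\
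I(\rho)&=\int_r^\rho\alpha(t)\,\frac{dt}t .
\end{align}
Theorem~\ref{thm:main} gives $\alpha(\rho)e^{-CI(\rho)}\le C\alpha(r)\Phi(\rho)$. Evaluating at $\rho=R$ bounds $e^{-CI(R)}$, and integrating against $C\,d\rho/\rho$ bounds $1-e^{-CI(R)}$. Adding the two bounds yields
\begin{equation}\label{eq:oneloop}
\frac1{\alpha(r)}\le\frac{C\,\Phi(R)}{\alpha(R)}+C^2\int_r^R\Phi(\rho)\,\frac{d\rho}\rho .
\end{equation}

For (a), take $c_d=1/(4C^2)$. If $\limsup\eps<c_d$, then for small $R$ we have $\Phi(\rho)\le(r/\rho)^{1/2}$. Equation \eqref{eq:oneloop} then gives $\limsup1/\alpha\le2C^2$.

For (b), if the integral were finite, \eqref{eq:main} would bound $\alpha$ below near zero, and the integral would diverge after all. If $\eps\to0$, then $\Phi(\rho)\le\Phi(R)=r^{-o(1)}$, and \eqref{eq:oneloop} gives the remaining claims.

For (d), $\Phi(\rho)$ is at most a constant times $\rho/r$, so \eqref{eq:oneloop} gives $1/\alpha(r)=O(1/r)$.

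For (c), take $R$ so small that $\eps\le K\alpha$ on $(0,R]$. There $\gamma\le(1+\sqrt K)\sqrt\alpha$. Put $\kappa=C(1+\sqrt K)/2$ and $\tilde I(\rho)=\int_r^\rho\sqrt{\alpha(t)}\,dt/t$. Theorem~\ref{thm:main} gives $\sqrt{\alpha(\rho)}\,e^{-\kappa\tilde I(\rho)}\le\sqrt{C\alpha(r)}$. The argument that led to \eqref{eq:oneloop} now yields
\begin{equation}
\frac1{\sqrt{\alpha(r)}}\le\sqrt C\Bigl(\frac1{\sqrt{\alpha(R)}}+\kappa\log\frac Rr\Bigr),
\end{equation}
which implies \eqref{eq:log}.
\end{proof}

In particular, no choice of architecture or density can produce a four-dimensional limit obeying \ref{rp} and \ref{iso} in which the force is nonzero and both $\alpha$ and $\eps$ vanish like powers of $r$.

\medskip
\textbf{Weak-coupling limits.}---Using all powers of the Laplacian in Lemma~\ref{lem:linear} determines the possible shapes of a weak force.

\begin{theorem}\label{thm:KL}
Let $d=4$. Let $(\chi^{(j)},V_j)$ obey \ref{rp} and \ref{iso}, with $\alpha_j(r)\to0$ and $\eps_j(r)\to0$ for every $r>0$. Suppose that $V_j/\lambda_j$ converges pointwise to a finite function $v$, for some $\lambda_j>0$. Then there is a positive measure $\mu$ on $[0,\infty)$ such that
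\begin{equation}\label{eq:KL}
v'(r)=\int\frac{(1+mr)\,e^{-mr}}{r^2}\,d\mu(m) .
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:KL}. The sequence may consist of rescalings of a single asymptotically free theory. For finite $\mu$, the force \eqref{eq:KL} is proportional to that of the Abelian Gaussian field with propagator $\int d\mu(m)/(|w|^2+m^2)$. This field is the infinite-width limit of the cosine network of \cite{FHH}, with that function in place of $|w|^{-2}$ in the frequency density and the cutoff removed. A non-Abelian network can therefore depart from the form \eqref{eq:KL} only through corrections that vanish with $\alpha$ and $\eps$.

\medskip
\textbf{Sharpness.}---Maxwell theory has constant charge, so the powers of $r$ in Theorem~\ref{thm:short}(b,d) are attained.

The end correction cannot be omitted from \eqref{eq:main}. In $d=4$, the Yukawa kernel $W_T=e^{-\sigma T\rho}/\rho$ obeys \ref{rp} and \ref{iso} with $V=\sigma\rho$. Here $\alpha=\sigma r^2$ vanishes like a power, while $\eps$ does not tend to zero.

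The square root in $\gamma$ and the square in \eqref{eq:log} are also optimal under our hypotheses.

\begin{proposition}\label{prop:sharp}
In $d=4$ there is a pair $(\chi,V)$ obeying \ref{rp} and \ref{iso} for which $\eps=O(\alpha)$ and $\alpha(r)\asymp\log^{-2}(1/r)$ as $r\to0$. Consequently Theorem~\ref{thm:main} is false in $d=4$ if $\sqrt\eps$ is replaced by $\eps^{\beta}$ for any $\beta>\frac12$.
\end{proposition}

The example is constructed in Appendix~\ref{app:sharp}. Like the preceding one, it is defined only on the loops used here. We do not claim that it extends to a gauge theory.

\medskip
\textbf{Discussion.}---We have obtained a gauge-invariant replacement for the K\"all\'en--Lehmann bound that leaves room for antiscreening. It singles out four as the highest dimension in which a nonzero static force can be asymptotically free in our sense. We have not constructed a non-Abelian theory that satisfies the hypotheses.

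The proof also applies at finite cutoff. The inequality between $r$ and $R$ uses \ref{iso} only on $[r,3R]$. It uses \ref{rp} only on the balls $\rho Q$ with $r\le\rho\le R$, and only for $T\le1/(\rho F(\rho))$. If positivity holds there up to an error $\delta(\rho)\|c\|_1^2$, then Lemma~\ref{lem:linear} and Theorem~\ref{thm:main} hold with $\eps+\delta$ in place of $\eps$. Excess antiscreening in a simulation therefore gives a lower bound on its violation of RP.

There is a consequence for sampling as well. Holonomies are unitary, so the unrenormalized potential of a network is nonnegative. If its force agrees with $F$ on $[a,R]$ and $R\ge2a$, its unrenormalized potential at $R$ is at least $aF(2a)=\alpha(2a)/4a$. For an asymptotically free target in $d=4$ with nonzero force, this is $a^{-1+o(1)}$. The means of long Wilson loops then decay at least at this rate, whatever the architecture.

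One gap remains. The Yang--Mills coupling is expected to vanish like $1/\log(1/r)$, one power of the logarithm more slowly than \eqref{eq:log} permits. By Proposition~\ref{prop:sharp}, closing the gap requires more than \ref{rp} and \ref{iso}. It is open whether RP for all loops makes the Yang--Mills rate the fastest possible.

\appendix
\setcounter{secnumdepth}{1}
\onecolumngrid

\section{Proof of the antiscreening bound}
\label{app:main}

For $1\le k\le d-1$ put $q_k(r)=r^{k-1}F(r)$. We prove by induction on $k$ that there is $C_k\ge1$, depending only on $k$, with
\begin{equation}\label{eq:induct}
q_k(R)\le C_k\,q_k(r)\exp\Bigl(C_k\int_r^R\gamma(\rho)\,\frac{d\rho}\rho\Bigr),\qquad0<r\le R .
\end{equation}
The case $k=d-1$ is Theorem~\ref{thm:main}. The case $k=1$ holds with $C_1=1$ because $F$ is nonincreasing.

Let $k\ge2$ and assume \eqref{eq:induct} for $k-1$. Below, $C$ denotes constants that depend only on $k$. We use the variable $s=\log r$, and write $q(s)$ for $q_k(e^s)$ and $\gamma(s)$ for $\gamma(e^s)$. Monotonicity of $F$ gives
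\begin{equation}\label{eq:crude}
q(t)\le e^{(k-1)(t-s)}q(s),\qquad t\ge s .
\end{equation}

\emph{Step 1: a differential inequality.} Identify $\bR^k$ with the span of the first $k$ axes of $\bR^{d-1}$. Fix a smooth, radial, nonzero function $\eta\ge0$ on $\bR^k$, supported in the ball of radius $\frac12$. Divide this ball into small cells. Apply Lemma~\ref{lem:linear} with one point $r(\mathbf 1+a)$ for each cell, where $a$ lies in the cell, and with weight equal to the integral of $\Delta\eta$ over the cell. These weights sum to zero. Since $V$ is continuous, refining the cells gives
\begin{equation}
\iint V\bigl(r|2e_1+b-\Theta a|\bigr)\,\Delta\eta(a)\,\Delta\eta(b)\,da\,db\le C\gamma(r)\,rF(r).
\end{equation}
Put $\zeta(x)=(\eta*\eta)(x-2e_1)$, which is nonnegative and supported in $1\le|x|\le3$. As $\eta$ is radial, the last inequality reads
\begin{equation}\label{eq:bilap}
\int_{\bR^k}V(r|x|)\,\Delta^2\zeta(x)\,dx\le C\gamma(r)\,rF(r).
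\end{equation}

Define the smoothed charge
\begin{equation}
\bar q(s)=\int_{\bR^k}q(s+\log|x|)\,|x|^{-k-2}\zeta(x)\,dx=\int q(s+t)\,\varphi(t)\,dt ,
\end{equation}
where $\varphi\ge0$ is smooth, nonzero and supported in $[0,\log3]$. The function $\bar q$ is smooth, and \eqref{eq:crude} gives
\begin{equation}\label{eq:compare}
|\bar q(s)|+|\bar q'(s)|+|\bar q''(s)|\le Cq(s),\qquad q(s+\log3)\le C\bar q(s).
\end{equation}

Let $D=\rho\,\partial_\rho$. On radial functions in $\bR^k$ we have $\Delta=\rho^{-2}D(D+k-2)$. For smooth $V$ it follows that
\begin{equation}
\Delta V=\rho^{-k}Dq_k,\qquad\Delta^2V=\rho^{-k-2}(D-2)(D-k)Dq_k .
\end{equation}
Integrating by parts, we find that the left side of \eqref{eq:bilap} equals $r^{2-k}(\partial_s-2)(\partial_s-k)\bar q'(s)$. This identity extends to our locally Lipschitz $V$ by mollification in $\log\rho$. Hence, for every $s$,
\begin{equation}\label{eq:ode}
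(2-\partial_s)(k-\partial_s)\,\bar q'(s)\le C\gamma(s)\,q(s).
\end{equation}

\emph{Step 2: intervals of weak coupling.} Put $\gamma_0=1/(2C_{k-1})$. Call an interval $[s_0,S]$ \emph{weak} if $\int_s^t\gamma\le\gamma_0(t-s+2)$ whenever $s_0\le s\le t\le S$. Since $q_k(r)=rq_{k-1}(r)$, the induction hypothesis improves \eqref{eq:crude} on a weak interval to
\begin{equation}\label{eq:apriori}
q(t)\le Ce^{\frac32(t-s)}q(s),\qquad s_0\le s\le t\le S .
\end{equation}
For a bounded measurable function $h\ge0$ on this interval, define
\begin{equation}
(\cK h)(s)=e^{-(S-s)/2}+\int_s^Se^{-(t-s)/2}h(t)\,dt,\qquad\text{so that}\qquad\int_{s_0}^S\cK h\le2+2\int_{s_0}^Sh .
\end{equation}
Suppose that $\lambda\ge2$, and that a smooth function $f$ satisfies $f(S)\le Cq(S)$ and $(\lambda-\partial_s)f\le Chq$ on $[s_0,S]$. Then \eqref{eq:apriori} gives
\begin{equation}\label{eq:invert}
f(s)=e^{-\lambda(S-s)}f(S)+\int_s^Se^{-\lambda(t-s)}(\lambda-\partial_t)f(t)\,dt\le C\,(\cK h)(s)\,q(s).
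\end{equation}
Apply this first to $f=(k-\partial_s)\bar q'$ with $\lambda=2$ and $h=\gamma$, using \eqref{eq:ode}. Then apply it to $f=\bar q'$ with $\lambda=k$ and $h=\cK\gamma$. In both cases \eqref{eq:compare} bounds the value at $S$. With $H=\cK(\cK\gamma)$ we obtain
\begin{equation}\label{eq:first}
\bar q'\le CHq\quad\text{on }[s_0,S],\qquad\int_{s_0}^SH\le6+4\int_{s_0}^S\gamma .
\end{equation}

For $s_0+\log3\le s\le S$, we have $q(s)\le C\bar q(s-\log3)$ by \eqref{eq:compare}. Integrating \eqref{eq:first} and using $\bar q(s_0)\le Cq(s_0)$ gives
\begin{equation}
q(s)\le Cq(s_0)+C\int_{s_0}^sH(t)\,q(t)\,dt .
\end{equation}
For the remaining $s\in[s_0,S]$, the same inequality follows from \eqref{eq:crude}. Gronwall's inequality now shows that, on every weak interval,
\begin{equation}\label{eq:weak}
q(S)\le Cq(s_0)\exp\Bigl(C\int_{s_0}^S\gamma\Bigr).
\end{equation}

\emph{Step 3: arbitrary intervals.} Let $\Gamma$ be the integral of $\gamma$ over $[\log r,\log R]$. Cut this interval into consecutive blocks of length one, the last of which may be shorter. Call a block \emph{strong} if the integral of $\gamma$ over it exceeds $\gamma_0$. The number $B$ of strong blocks is at most $\Gamma/\gamma_0$. Across each of them, $q$ grows by at most a factor $e^{k-1}$, by \eqref{eq:crude}.

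The other blocks form at most $B+1$ runs. Each run is a weak interval, because a subinterval $[s,t]$ is covered by at most $t-s+2$ of its blocks. Multiplying the bounds for the strong blocks and the bounds \eqref{eq:weak} for the runs gives
\begin{equation}
q_k(R)\le C^{B+1}e^{(k-1)B}e^{C\Gamma}\,q_k(r).
\end{equation}
Since $B\le\Gamma/\gamma_0$, this is \eqref{eq:induct} with a suitable $C_k$. \qed

\section{Spectral representation at weak coupling}
\label{app:KL}

We prove Theorem~\ref{thm:KL}. The limit $v$ is concave and nondecreasing. By concavity, $F_j(r)/\lambda_j$ is bounded in $j$ for each $r$, and it converges to $v'(r)$ wherever $v$ is differentiable. Also $\gamma_j\to0$ pointwise and $\gamma_j\le1$. Passing to the limit in Theorem~\ref{thm:main} gives $R^2v'(R)\le Cr^2v'(r)$ for almost all $r<R$, so $v$ is bounded at infinity. Passing to the limit in Lemma~\ref{lem:linear} shows that $v$ satisfies \eqref{eq:linear} with zero on the right side.

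Let $\eta_\delta$ be a smooth radial probability density on $\bR^3$, supported in the ball of radius $\delta$. On $|x|>4\delta$, put $v_\delta=v(|\cdot|)*\eta_\delta*\eta_\delta$, which is smooth and radial. For $\rho>4\delta$ and $\ell\ge1$, repeat the derivation of \eqref{eq:bilap} with $r=\rho/2$, using the points $r\mathbf 1+a$ and the weights $\Delta^\ell\eta_\delta(a)\,da$. This gives
\begin{equation}
\Delta^{2\ell}v_\delta(\rho)\le0 .
\end{equation}
For radial functions in three dimensions, $\Delta u=\rho^{-1}(\rho u)''$. Thus $f_\delta=-\rho v_\delta$ satisfies
\begin{equation}
f_\delta^{(4\ell)}\ge0\quad(\ell\ge1),\qquad f_\delta(\rho)=O(\rho)\quad(\rho\to\infty).
\end{equation}

Suppose that $n\ge2$ and that $f_\delta^{(n+1)}$ has a fixed sign. Then $f_\delta^{(n)}$ is monotone, and the growth bound forces its limit at infinity to be zero. It therefore has the opposite sign. Descending from order $4\ell$, we find $(-1)^nf_\delta^{(n)}\ge0$ for all $n\ge2$.

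As $\delta\to0$, these inequalities pass to $f=-\rho v$ in the sense of distributions on $(0,\infty)$. Every derivative of $f$ of order at least two is then a measure, so $f$ is smooth and $f''$ is completely monotone. By Bernstein's theorem \cite{Widder}, a completely monotone function on $(0,\infty)$ is the Laplace transform of a positive measure on $[0,\infty)$. Write $f''(\rho)=\int e^{-m\rho}d\nu(m)$.

Finally, $(\rho^2v')'=-\rho f''\le0$, so $\rho^2v'$ decreases to a limit $\mu_0\ge0$, and
\begin{equation}
r^2v'(r)=\mu_0+\int_r^\infty\rho f''(\rho)\,d\rho=\mu_0+\int_{(0,\infty)}(1+mr)\,e^{-mr}\,\frac{d\nu(m)}{m^2}.
\end{equation}
Here $\nu(\{0\})=0$ because the first integral is finite. This is \eqref{eq:KL} with $\mu=\mu_0\delta_0+m^{-2}\nu$. \qed

\section{The end correction of the Maxwell network}
\label{app:gauss}

In an Abelian Gaussian theory with charge $e$ and radial Feynman-gauge propagator $G$, the logarithm of a Wilson loop is $-\frac{e^2}2\oint\!\oint G(x-x')\,dx\cdot dx'$. The self-energies of the staples cancel in \eqref{eq:chi}, which leaves
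\begin{equation}\label{eq:gauss}
\chi_T(y,y')=e^{-\frac12\mathcal B(J,J)},\qquad\mathcal B(J,J)=e^2\int_{\Theta J}\int_JG(x-x')\,dx\cdot dx',\qquad J=S_T(y)-S_T(y').
\end{equation}
For $y,y'\in rQ$, the current $J$ is conserved and is supported at distance at least $r/2$ from the mirror. The infinite-width network of \cite{FHH} in $d=4$ has $G(x)=[1-J_0(\Lambda|x|)]/(4\pi^2|x|^2)$, where $J_0$ is the Bessel function. As $\Lambda\to\infty$ this converges to the massless propagator uniformly away from the origin, so \eqref{eq:gauss} converges. We now take the massless propagator $G\propto|x|^{2-d}$, in any $d\ge3$.

To check \ref{rp}, let $\hat J(p)$ be the Fourier transform of $J$ along the mirror, integrated against $e^{-|p|x_1}$ in the normal direction. Then
\begin{equation}
\mathcal B(J,J)=e^2\int\frac{d^{d-1}p}{(2\pi)^{d-1}\,2|p|}\Bigl(|\hat J_\parallel|^2-|\hat J_1|^2\Bigr)\ge0 ,
\end{equation}
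because conservation gives $|p|\,|\hat J_1|=|p\cdot\hat J_\parallel|$. Thus $\chi_T$ is a Gaussian function of a Hilbert-space distance, and is positive semidefinite.

The long sides of $J$ are orthogonal to its other segments, so there is no cross term in $\mathcal B(J,J)$. The other segments have total length $O(r)$, and contribute $O(e^2r^{4-d})$. The long sides contribute $e^2\int(T-|z|)_+\,\delta G(z)\,dz$, where
\begin{equation}
\delta G(z)=G(2y_1,z)+G(2y_1',z)-2G\bigl(\rho(y,y'),z\bigr)=O\bigl(r^2(r+|z|)^{-d}\bigr)
\end{equation}
and $G(\rho,z)$ is the propagator at distance $\sqrt{\rho^2+z^2}$. The Coulomb force is $F(\rho)=-e^2\int\partial_\rho G(\rho,z)\,dz$, so $U=\frac{e^2}2\int\delta G\,dz$. Therefore, uniformly in $T$,
\begin{equation}
\bigl|\tfrac12\mathcal B(J,J)-TU\bigr|\le\frac{e^2}2\int|z|\,|\delta G(z)|\,dz+O(e^2r^{4-d})=O(e^2r^{4-d}).
\end{equation}
Both $\mathcal B(J,J)$ and $TU$ are nonnegative, so $\eps(r)=O(e^2r^{4-d})$. Since $\alpha(r)$ is a positive multiple of $e^2r^{4-d}$, we obtain $\eps\le K\alpha$, with $K$ depending only on $d$.

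\section{An example attaining the bound}
\label{app:sharp}

We prove Proposition~\ref{prop:sharp}. The Yukawa kernels $e^{-m\rho}/\rho$, $m\ge0$, are reflection positive on $\bR^3$, being the propagators of free fields. By Bernstein's theorem, a function $W_T(\rho)$ is therefore reflection positive whenever $\rho(W_T-1)$ is completely monotone. We will correct $e^{-TV}$ slightly so that it has this property.

Let
\begin{equation}
b(m)=\bigl(16+\log(1+m)\bigr)^{-2},\qquad u(\rho)=\int_0^\infty e^{-m\rho}\,b(m)\,dm,\qquad V=-u .
\end{equation}
Then \ref{iso} holds, and $\alpha(r)=r^2\int e^{-mr}m\,b(m)\,dm\asymp b(1/r)\asymp\log^{-2}(1/r)$ as $r\to0$. We have $\sqrt b\le\frac1{16}$, and $|b'|=2b^{3/2}/(1+m)$ is decreasing. For $\beta\in\{1,\frac32\}$ it follows that $(mb^\beta)'\ge\frac12b^\beta$, so
\begin{equation}\label{eq:slow}
\int_0^xb^\beta\,dm\le2x\,b(x)^\beta .
\end{equation}

Integration by parts gives
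\begin{equation}
\rho\,u=\int_0^\infty(1-e^{-m\rho})\,|b'(m)|\,dm,\qquad\rho\,u^2=\int_0^\infty e^{-m\rho}\,(b*b)'(m)\,dm ,
\end{equation}
where $(b*b)(m)=2\int_0^{m/2}b(t)b(m-t)\,dt$. With $x=m/2$, equation \eqref{eq:slow} gives
\begin{equation}\label{eq:conv}
(b*b)'(m)=b(x)^2+2\int_0^xb(t)\,b'(m-t)\,dt\ge b(x)^2-8b(x)^{5/2}\ge\tfrac12b(m)^2 .
\end{equation}
Hence $\rho u^2$ is completely monotone, and so is $\rho u^j=\rho u^2\cdot u^{j-2}$ for each $j\ge2$.

The function $(1+m)\sqrt{b(m)}$ increases to infinity. Let $m_T$ be the least $m\ge0$ at which it is at least $8/T$. Then $|b'|\le Tb^2/4$ for $m\ge m_T$. Define
\begin{equation}
W_T(\rho)=e^{Tu(\rho)}-E_T(\rho),\qquad E_T(\rho)=T\int_0^{m_T}\frac{1-e^{-m\rho}}\rho\,|b'(m)|\,dm .
\end{equation}
Expanding the exponential gives
\begin{equation}
\rho\,(W_T-1)=T\int_{m_T}^\infty(1-e^{-m\rho})\,|b'(m)|\,dm+\sum_{j\ge2}\frac{T^j}{j!}\,\rho\,u^j .
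\end{equation}
The only negative spectral density here is $-T|b'|$ on $[m_T,\infty)$. By \eqref{eq:conv}, the term $j=2$ has density at least $T^2b^2/4$, which dominates it. So $\rho(W_T-1)$ is completely monotone. The ratio $\chi_T$ formed from $W_T(\rho(y,y'))$ is continuous and satisfies \ref{rp}.

It remains to bound the end correction. By \eqref{eq:slow} and the definition of $m_T$,
\begin{equation}
0\le E_T\le T\int_0^{m_T}m|b'|\,dm\le4Tm_T\,b(m_T)^{3/2}\le32\,b(m_T).
\end{equation}
Let $r\le1$ and $r\le\rho\le3r$. If $m_T\ge r^{-1/2}$, then $b(m_T)\le4b(1/r)$, so $E_Te^{-Tu}=O(b(1/r))$. If $m_T<r^{-1/2}$, we use $u(\rho)\ge e^{-3}b(1/r)/r$ to obtain
\begin{equation}
E_Te^{-Tu}\le\frac{E_T}{Tu}\le\frac{4m_T}{u(\rho)}=O\Bigl(\frac{r^{1/2}}{b(1/r)}\Bigr)=O\bigl(b(1/r)\bigr).
\end{equation}
Thus $W_T=e^{-TV}[1+O(b(1/r))]$, uniformly in $T$. For small $r$ this gives $\chi_T=e^{-TU}[1+O(b(1/r))]$ on $rQ\times rQ$. Since $U\ge0$, we conclude that $\eps=O(\alpha)$.

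For $\beta>\frac12$, this example has $\int_0^1(\alpha+\eps^\beta)\,dr/r<\infty$. A version of \eqref{eq:main} with $\eps^\beta$ in place of $\sqrt\eps$ would then bound $\alpha$ below near zero, whereas $\alpha\to0$. \qed

\end{document}
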